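# A Self-Weighting Dual Consensus Algorithm and the Price of Not Knowing the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual consensus algorithm DUCA solves convex problems with globally-coupled constraints at an $O(1/k)$ rate. The constant in this rate depends on three weight matrices, and the best matrices depend on the unknown solution. This article asks whether the links of the network can learn them while the algorithm runs. We give a closed-form rule by which each link sets its own weight from the dual iterates of its two endpoints. The rule needs a bound on an optimal multiplier, but no spectral information and no extra communication. Up to a logarithm, the resulting method matches the best guarantee available to either distributed implementation of DUCA on the instance at hand. Its weights and dual iterates converge. On every connected network of $N$ agents, any fixed matrices need $\Omega(\sqrt N)$ iterations on some problem that the new method solves to the same accuracy in $O(\log N)$. When each constraint has its own weights, we show that the logarithmic loss is optimal among all distributed algorithms, including those that know the graph and send messages of unlimited size.

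## I. Introduction

In resource allocation and networked control, agents with private costs often share a set of constraints. A standard way to coordinate them is to give each agent a copy of the Lagrange multiplier and drive the copies to consensus. Liu, Wu, Wang and Lu [1] organized many such methods, including Augmented Lagrangian Tracking [2], into one framework called DUCA, which builds on the approximate method of multipliers [3]. A member of the framework is selected by three weight matrices.

This article concerns the choice of those matrices. The advice in [1, Remark 4] is spectral: make one eigenvalue small and another large. However, the bounds behind that advice contain the vector of local constraint values at the optimum. They favor heavy weights on the links across which the agents must exchange resources, and light weights elsewhere. These links are not known before the problem is solved. We therefore ask: *can the links find their own weights during the run, and what does it cost not to know them in advance?*

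Earlier work on weights falls into two groups. The first fixes them before the run, by spectral or worst-case design [4]–[6]. The optimal methods of [7]–[9] also use a fixed gossip matrix, and their round complexity scales with the square root of its condition number. The second group adapts penalties or stepsizes online [10]–[14]. To our knowledge, no method in either group is guaranteed to compete with the best link weights for the given instance.

We propose such a method, called Auto-DUCA. Our results are stated in terms of $\mathcal T$, the cost of transporting the optimal resource imbalances over the graph.

1. The constant guaranteed for either implementation of DUCA is at least $\mathcal T$, however the matrices are chosen. Weights chosen with knowledge of the solution attain essentially $2\mathcal T$ (Propositions 1 and 2). Thus $\mathcal T/k$ is the benchmark.
2. Auto-DUCA attains this benchmark up to a logarithm, in both optimality and feasibility. It allows nonsmooth costs and nonlinear inequality constraints, and uses one exchange per iteration. Its weights converge without being frozen or damped (Theorems 1 and 2).
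3. On every connected graph, every fixed choice of DUCA's matrices loses a factor $\Omega(\sqrt N)$ on some linear program with one coupled constraint (Theorem 3).
4. When each constraint has its own weights, every distributed algorithm loses a factor $\Omega(\log N)$ on certain networks, which matches Auto-DUCA (Theorem 4). When all constraints share their weights, our lower bound is only $\Omega(\sqrt{\log N})$, and we leave that gap open.

Section II states the problem and the benchmark. Section III derives the algorithm, and Section IV relates it to earlier work. Sections V and VI give the upper and lower bounds, and Section VII concludes. Longer proofs are in the Appendix.

*Notation and Definition:* The norm $\|\cdot\|$ is Euclidean, $\|z\|_A^2=z^TAz$, and $\mathcal P_S$ is the projection onto $S$. We write $A^\dagger$ for the pseudo-inverse of $A$ and $\lambda_i(A)$ for its $i$th largest eigenvalue. Also, $\ln_+t=\ln\max\{t,1\}$. A bar denotes a running average, as in $\bar x^k=\frac1k\sum_{t=1}^kx^t$.

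## II. Problem and Motivation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ agents, who wish to solve

$$
\min_{x_i\in X_i}\ f(x):=\sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i g_i(x_i)\le 0_m,\quad\sum_i h_i(x_i)=0_p. \tag{CC}
$$

Write $X=\prod_iX_i$, $\tilde g_i=(g_i,h_i)$ and $K=\mathbb R^m_+\times\mathbb R^p$. The Lagrangian is $L(x,y)=f(x)+\langle y,\sum_i\tilde g_i(x_i)\rangle$.

**Assumption 1.** Each $X_i$ is a closed convex subset of a Euclidean space. On that space, $f_i$ and the entries of $g_i$ are real-valued and convex, and $h_i$ is affine. Problem (CC) has a solution $x^\star$, with value $f^\star$.

An *optimal multiplier* is a point $y^\star\in K$ with $\min_XL(\cdot,y^\star)=f^\star$. We partition the $m+p$ constraints into blocks $\ell=1,\dots,b$, and write $y_\ell$ for block $\ell$ of a vector $y$. Constraints in the same block will share their weights. DUCA corresponds to $b=1$.

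**Assumption 2.** The agents know radii $R_\ell>0$ such that some optimal multiplier satisfies $\|y^\star_\ell\|\le R_\ell/2$ for all $\ell$.

DUCA converges without such radii, but Remark 2 shows that some information of this kind is needed for our purpose. Each agent can multiply its block-$\ell$ constraint functions by $R_\ell$, so **we assume $R_\ell=1$ from now on**.

Let $\mathcal Y=\prod_\ell\mathcal Y_\ell=\{y\in K:\|y_\ell\|\le1\ \forall\ell\}$. We measure constraint violation and total error by

$$
\nu(u):=\max_{y\in\mathcal Y}\langle y,u\rangle=\sum_\ell\|(\mathcal P_K[u])_\ell\|, \tag{1}
$$

$$
\mathrm{Err}(x):=f(x)-f^\star+\nu\Big(\sum_i\tilde g_i(x_i)\Big). \tag{2}
$$

Since $2y^\star\in\mathcal Y$, every $x\in X$ satisfies $f(x)-f^\star\ge-\frac12\nu(\sum_i\tilde g_i(x_i))$. Hence $|f(x)-f^\star|\le\mathrm{Err}(x)$, and the violation is at most $2\,\mathrm{Err}(x)$.

To define the benchmark, orient each link $e=(i,j)$ arbitrarily and put $B_{ie}=1$ and $B_{je}=-1$. A *flow* $\phi$ assigns a vector $\phi_e\in\mathbb R^{m+p}$ to each link. Its net outflow at agent $i$ is $(B\phi)_i=\sum_{e\ni i}B_{ie}\phi_e$.

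A *channel* is a pair $c=(e,\ell)$ of a link and a block. There are $M=b|\mathcal E|$ channels, and $\phi_c$ denotes block $\ell$ of $\phi_e$. In a formula indexed by $c$, the letters $i,j,\ell$ refer to the endpoints and block of $c$.

A flow is *balancing* if $\nu(\tilde g_i(x_i^\star)-(B\phi)_i)=0$ for every $i$. This means that, after the transfers $\phi$, each agent satisfies the constraints on its own. The *transport cost* is

$$
\mathcal T:=\min\Big\{\sum_c\|\phi_c\|:\ \phi\text{ is balancing}\Big\}. \tag{3}
$$

Balancing flows exist. Indeed, the vectors $v_i^\star:=\tilde g_i(x_i^\star)-\frac1N\sum_j\tilde g_j(x_j^\star)$ sum to zero, so $B\phi=v^\star$ has a solution, and every such solution is balancing. Our goal is an error of order $\mathcal T/k$ without knowing $\mathcal T$ or the minimizing flow.

## III. Algorithm Development

We first recall DUCA and compare its guarantee with $\mathcal T$. We then rewrite it in a form whose weights can change, and specify how they change.

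### A. Review of DUCA

DUCA uses $\rho>0$ and symmetric positive semidefinite $N\times N$ matrices $P_A,P_H,P_{\tilde H}$. We call them *admissible* if they satisfy [1, Assumptions 3 and 5]:

- $P_H\succeq P_{\tilde H}$, and both have null space $\mathrm{span}(\mathbf 1)$;
- $P_D:=P_A+\rho P_H$ is diagonal and positive definite.

Let $A,H,\tilde H,D$ be the Kronecker products of these matrices with $I_{m+p}$, and let $\tilde g(x)$ stack the $\tilde g_i(x_i)$. Starting from $y^0=z^0=0$, DUCA performs

$$
\begin{aligned}
x^{k+1}&\in\arg\min_{x\in X}\ f(x)+\tfrac12\big\|\mathcal P_{K^N}[Ay^k-\tilde H^{1/2}z^k+\tilde g(x)]\big\|^2_{D^{-1}},\\
y^{k+1}&=D^{-1}\mathcal P_{K^N}[Ay^k-\tilde H^{1/2}z^k+\tilde g(x^{k+1})],\\
z^{k+1}&=z^k+\rho\tilde H^{1/2}y^{k+1}.
\end{aligned} \tag{4}
$$

Its single-exchange implementation has $P_{\tilde H}=\mathcal L$, where $\mathcal L$ is a Laplacian of $\mathcal G$ with positive link weights. Its double-exchange implementation has $P_{\tilde H}=\mathcal L^2$.

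For compact $X$ and under Slater's condition, [1, Theorem 2] bounds the Euclidean constraint violation at $\bar x^k$ by $C_{\rm D}/k$, where

$$
C_{\rm D}=\sqrt{N\lambda_1(P_A)}\Big(\|\mathbf 1\otimes y^\star\|_A+\sqrt{\|\mathbf 1\otimes y^\star\|_A^2+\|z^\star\|^2/\rho}\Big) \tag{5}
$$

and $z^\star=(\tilde H^{1/2})^\dagger v^\star$.

**Proposition 1.** Let $b=1$. For all admissible matrices of either implementation, every positively weighted Laplacian $\mathcal L$ of $\mathcal G$, and every agent $r$,

$$
\mathcal T\le\min\Big\{C_{\rm D},\ \ \sqrt{N\chi}\,\|v^\star\|,\ \ \sum_i\mathrm{dist}(i,r)\|v_i^\star\|\Big\}, \tag{6}
$$

where $\chi=\lambda_1(\mathcal L)/\lambda_{N-1}(\mathcal L)$.

*Proof.* See Appendix A. ∎

### B. DUCA with Link States

Give each channel two state vectors $a_c^k$ and $\theta_c^k$, both initially zero. At iteration $k$, the channel offers a weight $w_c^k>0$ and a flow $\psi_c^k$. Agent $i$ forms

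$$
d_{i\ell}^k=2\sum_{e\ni i}w^k_{(e,\ell)},\qquad \tilde y_{i\ell}^k=\sum_{e\ni i}\big(a^k_{(e,\ell)}-B_{ie}\psi^k_{(e,\ell)}\big), \tag{7}
$$

and the penalty $J_i^k(u)=\max_{y\in\mathcal Y}\{\langle y,u\rangle-\frac12\sum_\ell d^k_{i\ell}\|y_\ell\|^2\}$. The updates are

$$
x_i^{k+1}\in\arg\min_{x_i\in X_i}\ f_i(x_i)+J_i^k\big(\tilde y_i^k+\tilde g_i(x_i)\big)+\tfrac\alpha2\|x_i-x_i^k\|^2, \tag{8}
$$

$$
y_{i\ell}^{k+1}=\mathcal P_{\mathcal Y_\ell}\Big[\big(\tilde y_i^k+\tilde g_i(x_i^{k+1})\big)_\ell\big/d^k_{i\ell}\Big], \tag{9}
$$

$$
a_c^{k+1}=w_c^k\,(y_{i\ell}^{k+1}+y_{j\ell}^{k+1}),\qquad\theta_c^{k+1}=\theta_c^k+y_{i\ell}^{k+1}-y_{j\ell}^{k+1}. \tag{10}
$$

We allow any $\alpha\ge0$ if $X$ is compact. Otherwise we take $\alpha>0$, as in Pro-DUCA [1]. In both cases (8) has a solution.

The penalty $J_i^k$ is a sum of Huber functions. With $r=\|(\mathcal P_K[u])_\ell\|$ and $d=d^k_{i\ell}$, block $\ell$ contributes $r^2/(2d)$ if $r\le d$, and $r-d/2$ otherwise.

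To recover DUCA, take $b=1$, $\alpha=0$, constant weights and $\psi_c^k=w_c\theta_c^k$, and replace $\mathcal Y$ by $K$. Then (7)–(10) is (4) with $\rho=1$, $P_H=P_{\tilde H}=\mathcal L$, and $P_D$ equal to twice the diagonal of $\mathcal L$.

Storing $a_c^k$ matters once the weights vary. Recomputing it with a new weight would break the conservation law [1, Proposition 2] on which the feasibility bound rests.

### C. Auto-DUCA

Choose initial weights $\epsilon_c>0$. Auto-DUCA is (7)–(10) with

$$
\boxed{\;w_c^k=\sqrt{\frac{\|a_c^k\|^2}{8}+\epsilon_c^2\cosh\frac{\|\theta_c^k\|}{2}},\qquad
\psi_c^k=\frac{2\epsilon_c^2}{w_c^k}\,\sinh\Big(\frac{\|\theta_c^k\|}{2}\Big)\frac{\theta_c^k}{\|\theta_c^k\|}\;} \tag{11}
$$

and $\psi_c^k=0$ when $\theta_c^k=0$.

Near the zero state, $w_c\approx\epsilon_c$ and $\psi_c\approx\epsilon_c\theta_c$, as in DUCA. A persistent price difference across a link makes its weight and flow grow exponentially. The weight can fall again when the accumulated difference reverses.

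### D. Distributed Implementation

Both endpoints of a link keep a copy of its states. The copies agree because (10) and (11) use only the two endpoints' dual iterates.

> **Algorithm 1: Auto-DUCA at agent $i$**
>
> Choose $x_i^0$. Set $a_c^0=\theta_c^0=0$ on all incident channels. For $k=0,1,\dots$:
>
> 1. Compute $w_c^k$ and $\psi_c^k$ by (11), then $d_i^k$ and $\tilde y_i^k$ by (7).
> 2. Compute $x_i^{k+1}$ by (8) and $y_i^{k+1}$ by (9).
> 3. Broadcast $y_i^{k+1}$ to the neighbors.
> 4. Update the incident states by (10).

Each iteration solves one local problem and broadcasts $m+p$ numbers, as in single-exchange DUCA. The link states occupy $2(m+p)$ numbers per neighbor.

## IV. Connections to the Existing Works

### A. Methods with Fixed Weights

For nonsmooth consensus optimization, Scaman et al. [7] obtain an error of order $\sqrt\chi/k$ after $k$ communication rounds. They show that for each $\chi$ some network requires this. Related optimal methods for affine coupled constraints appear in [8], [9].

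The second term of (6) is the corresponding spectral constant for (CC). Auto-DUCA attains it up to a logarithm, for all weighted Laplacians at once and without knowing $\chi$.

The constant $\mathcal T$ can be much smaller. On a complete binary tree, take the vector that equals $1$ and $-1$ on the two subtrees of the root and $0$ at the root. Its Rayleigh quotient shows that $\chi\ge N-1$ for every weighted Laplacian. If all $\|v_i^\star\|=1$, the spectral constant is at least $N\sqrt{N-1}$, while $\mathcal T\le N\log_2N$.

### B. Adaptive Methods

Adaptive penalty rules for ADMM [10]–[12] secure convergence by limiting or eventually stopping the changes. The methods of [13], [14] adapt stepsizes to local curvature for a given gossip matrix. Rule (11) puts no budget on the changes, and its guarantee is relative to the best weights for the instance.

### C. Sources of the Technique

*Parameter-free online learning.* We borrow the idea of bounding a player's wealth from below by an exponential potential, then passing to the conjugate to bound regret [15], [16]. Here the player is a channel that trades with its two endpoints. The new ingredient is (11), in which one function of inventory and accumulated price difference serves as both the potential and the penalty weight.

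*Area convexity.* The closest algorithmic idea we know is Sherman's regularizer [17], applied to optimal transport in [18]. There a simplex variable weights the quadratic penalty on a box variable, which gives a $1/k$ rate with a logarithmic factor for bilinear games. Our weights play a similar role. Auto-DUCA needs no global normalization, bound on the total flow, extragradient step or inner alternation, and it accepts general convex local problems.

*Locality.* Kuhn, Moscibroda and Wattenhofer [19] prove locality bounds for covering and packing problems. Theorem 4 uses their general method of indistinguishable neighborhoods, with a different construction.

## V. Convergence Analysis

The analysis separates the agents from the links. For $x\in X$ and a flow $\phi$, define

$$
F(x,\phi):=f(x)+\sum_i\nu\big(\tilde g_i(x_i)-(B\phi)_i\big).
$$

Thus $F(x^\star,\phi)=f^\star$ for every balancing flow. Let $\delta_c^k:=\theta_c^{k+1}-\theta_c^k$, and define the *revenue* of a channel by

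$$
\pi_c^k:=\frac{\langle a_c^{k+1}-a_c^k,\,a_c^{k+1}\rangle}{w_c^k}+\langle\psi_c^k,\delta_c^k\rangle+w_c^k\|\delta_c^k\|^2. \tag{12}
$$

**Lemma 1.** Suppose Assumption 1 holds, and run (7)–(10) with arbitrary $w_c^k>0$ and $\psi_c^k$. For all $x\in X$, $y\in\mathcal Y$, flows $\phi$ and $k\ge0$,

$$
\begin{aligned}
L(x^{k+1},y)-F(x,\phi)\le{}&\sum_c\Big[2\langle y_\ell,a_c^{k+1}-a_c^k\rangle+\langle\phi_c,\delta_c^k\rangle-\pi_c^k\Big]\\
&+\tfrac\alpha2\big(\|x^k-x\|^2-\|x^{k+1}-x\|^2-\|x^{k+1}-x^k\|^2\big).
\end{aligned} \tag{13}
$$

*Proof.* See Appendix B. ∎

### A. Weights Chosen in Hindsight

**Proposition 2.** Suppose Assumption 1 holds, $X$ is compact and $\alpha=0$. For every $\eta>0$ there are constant weights for which (7)–(10), with $\psi_c^k=w_c\theta_c^k$, satisfies $\mathrm{Err}(\bar x^k)\le(2\mathcal T+\eta)/k$ for all $k\ge1$.

*Proof.* With constant weights, $\pi_c^k$ is at least the increment of $\|a_c\|^2/(2w_c)+w_c\|\theta_c\|^2/2$. Sum (13) with $x=x^\star$ and $\phi$ attaining (3). Convexity, Young's inequality and maximization over $y\in\mathcal Y$ give

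$$
k\,\mathrm{Err}(\bar x^k)\le\sum_c\Big(2w_c+\frac{\|\phi_c\|^2}{2w_c}\Big).
$$

Take $w_c=\|\phi_c\|/2$ if $\phi_c\ne0$, and $w_c=\eta/(2M)$ otherwise. ∎

### B. Convergence Analysis of Auto-DUCA

Under (11), every increase of a channel's weight is paid for by its revenue, whatever prices the agents produce.

**Lemma 2.** Under (11), every channel satisfies, for all $k\ge0$,

$$
\pi_c^k\ge8(w_c^{k+1}-w_c^k)+\frac{\|a_c^{k+1}-a_c^k\|^2}{2w_c^k}+\frac{w_c^k}{4}\|\delta_c^k\|^2, \tag{14}
$$

$$
8w_c^k\ge2\|a_c^k\|+4\epsilon_c\exp(\|\theta_c^k\|/4). \tag{15}
$$

*Proof.* See Appendix C. ∎

**Theorem 1 (objective and feasibility errors).** Suppose Assumption 1 holds. For every $x\in X$, flow $\phi$ and $k\ge1$, Auto-DUCA satisfies

$$
\mathrm{Err}(\bar x^k)\le F(x,\phi)-f^\star+\frac4k\sum_c\Big(\epsilon_c+\|\phi_c\|\ln_+\frac{\|\phi_c\|}{\epsilon_c}\Big)+\frac{\alpha\|x^0-x\|^2}{2k}. \tag{16}
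$$

*Proof.* Fix $y\in\mathcal Y$ and define

$$
U^k:=\sum_c\big[8w_c^k-2\langle y_\ell,a_c^k\rangle-\langle\phi_c,\theta_c^k\rangle\big]+\tfrac\alpha2\|x^k-x\|^2,
$$

$$
\Delta^k:=\sum_c\Big[\frac{\|a_c^{k+1}-a_c^k\|^2}{2w_c^k}+\frac{w_c^k}4\|\delta_c^k\|^2\Big]+\tfrac\alpha2\|x^{k+1}-x^k\|^2.
$$

By (13) and (14),

$$
L(x^{k+1},y)-F(x,\phi)+\Delta^k\le U^k-U^{k+1}. \tag{17}
$$

For $\varphi,t\ge0$ and $\epsilon>0$ we have

$$
\varphi t-4\epsilon\exp(t/4)\le4\varphi\ln_+(\varphi/\epsilon)-4\epsilon, \tag{18}
$$

because the left side is maximized over $t\ge0$ at $t=4\ln_+(\varphi/\epsilon)$. Combining $\|y_\ell\|\le1$ with (15) and (18) gives

$$
-U^k\le\sum_c\big[4\|\phi_c\|\ln_+(\|\phi_c\|/\epsilon_c)-4\epsilon_c\big].
$$

Also, $U^0=8\sum_c\epsilon_c+\frac\alpha2\|x^0-x\|^2$. Now sum (17), use the convexity of $L(\cdot,y)$, and maximize over $y\in\mathcal Y$. ∎

**Corollary 1.** Let $\alpha=0$ and $\epsilon_c=\epsilon$ for all $c$. Then for all $k\ge1$,

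$$
\mathrm{Err}(\bar x^k)\le\frac4k\Big(M\epsilon+\mathcal T\ln_+\frac{\mathcal T}{\epsilon}\Big). \tag{19}
$$

In particular:

1. With $\epsilon=\eta/M$, the error is at most $\eta$ once $k\ge4+(4\mathcal T/\eta)\ln_+(M\mathcal T/\eta)$.
2. If $T\ge\mathcal T$ and $\epsilon=T/M$, the error is at most $4(1+\ln M)T/k$.

*Proof.* In (16), take $x=x^\star$ and $\phi$ attaining (3), and use $\|\phi_c\|\le\mathcal T$. ∎

**Remark 1.** The first choice uses only the target accuracy and the number of channels. Overestimating the latter affects only the logarithm. For $b=1$, Proposition 1 allows $\mathcal T$ in (19) to be replaced by the infimum of $C_{\rm D}$ over all matrices of either implementation. This compares guarantees; Theorem 3 compares actual errors. Finally, (16) rewards good initial weights, since the logarithm vanishes on every channel with $\epsilon_c\ge\|\phi_c\|$.

The next result shows that the exponential in (11) does not make the weights blow up.

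**Theorem 2 (weights and dual iterates).** Suppose Assumptions 1 and 2 hold. For a balancing flow $\phi$, put

$$
\Omega:=\sum_c\Big(\tfrac32\epsilon_c+\|\phi_c\|\ln_+\frac{2\|\phi_c\|}{\epsilon_c}\Big)+\tfrac\alpha8\|x^0-x^\star\|^2.
$$

Then Auto-DUCA has the following properties.

1. For all $k\ge1$, we have $\sum_cw_c^k\le\Omega$, and every channel satisfies $\|\bar y^k_{i\ell}-\bar y^k_{j\ell}\|\le\frac4k\ln(2\Omega/\epsilon_c)$.
2. The weights $w_c^k$ converge, all $y_i^k$ converge to one optimal multiplier, and $\mathrm{Err}(x^k)\to0$.

*Proof.* See Appendix D. ∎

## VI. Worst-Case Examples

The examples below are linear programs with compact local sets. They satisfy the assumptions of [1], including Slater's condition.

### A. Fixed Matrices Lose a Polynomial Factor

**Theorem 3.** Fix any connected graph on $N\ge2$ agents and any admissible $\rho,P_A,P_H,P_{\tilde H}$. There is a problem with one equality constraint, an optimal multiplier $|y^\star|\le\frac12$, and $\mathcal T\le1$, on which the iterates (4) satisfy

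$$
\mathrm{Err}(x)\ge\tfrac14\quad\text{for all }x\in\mathrm{conv}\{x^1,\dots,x^k\}\text{ and }1\le k\le\sqrt{N/12}.
$$

On the same problem, Auto-DUCA with $\alpha=0$ and $\epsilon_c=N^{-2}$ satisfies $\mathrm{Err}(\bar x^k)\le4(1+2\ln N)/k$.

*Proof.* See Appendix E. ∎

The matrices need not be sparse. The bound therefore persists if they are Chebyshev polynomials of a gossip matrix and the extra communication is not counted.

### B. Every Algorithm Loses a Logarithmic Factor

A *$k$-round algorithm* is any rule under which agent $i$ outputs a point of $X_i$ as a function of the data $(f_j,\tilde g_j,X_j)$ of the agents within distance $k$. The rule may also use the entire graph, the class of possible problems and shared randomness. Computation and message sizes are unrestricted.

**Theorem 4.** Let $n$ be a positive multiple of $4$, let $q\ge1$ be an integer, and put $k=qn/4$. Partition $n$ equality constraints into blocks of size at most $\beta$, and put $T=\sqrt\beta\,qn2^{n-1}$.

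There is a connected graph with at least $4^n$ agents and at most $qn4^n$ links, together with a finite family of problems on it. Each problem satisfies Assumptions 1 and 2 with $R_\ell=1$ and has $\mathcal T\le T$. On some problem in the family, any given $k$-round algorithm has

$$
\mathbb E\,\mathrm{Err}\ge\frac{n}{16\sqrt\beta}\cdot\frac Tk.
$$

*Proof.* See Appendix F. ∎

Take $\beta=1$ and $q\le2^n$. Then $n=\Theta(\log N)$ and $1+\ln M\le4n$, so the worst-case errors on this family are as follows.

| Method | Error after $k$ rounds |
|---|---|
| Constant weights chosen for each problem (Proposition 2) | at most $3T/k$ |
| Auto-DUCA with $\epsilon_c=T/M$ (Corollary 1) | at most $16nT/k$ |
| Any $k$-round algorithm (Theorem 4) | at least $nT/(16k)$ |

The price of not knowing the weights is thus $\Theta(\log N)$, even when the graph and the scale $T$ are known. For a single block, $\beta=n$ and the lower bound is $\Omega(\sqrt{\log N})$.

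**Remark 2.** The radius in Assumption 2 cannot be replaced by the unknown value $2\|y^\star\|$. Consider, in unscaled units, a path of $k+2$ agents with $h_i(x_i)=x_i$. The first agent has $X_1=[0,1]$ and cost $-\lambda x_1$, where $\lambda>0$. The inner agents have $X_i=\{0\}$ and zero cost. The last agent has $X_N=[-1,0]$ and one of two costs.

- With cost $0$, we may take $y^\star=0$. The error with radius $2|y^\star|$ is then $\lambda(1-x_1)$.
- With cost $-2\lambda x_N$, we may take $x^\star=0$ and $y^\star=2\lambda$. That error is then at least $\lambda x_1$.

In both cases the product of $|y^\star|$ and the transport cost is zero. The first agent cannot distinguish the cases in $k$ rounds, so one of the two errors is at least $\lambda/2$, which is arbitrarily large.

## VII. Conclusion

The weights of DUCA can be learned link by link from the messages it already sends. Given a multiplier bound, rule (11) competes with the best weights for each instance up to a logarithm, whereas fixed matrices lose a factor of order $\sqrt N$ on every network. With separate weights for the constraints, no distributed algorithm improves the order of that logarithm in the worst case. With shared weights, the optimal loss lies between $\sqrt{\log N}$ and $\log N$, and its exact order remains open. We have not evaluated the method numerically.

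## Appendix

### A. Proof of Proposition 1

Let $\omega_e$ be the link weights of $\mathcal L$. Put $u=(\mathcal L^\dagger\otimes I)v^\star$ and $\phi_e=\omega_e(u_i-u_j)$. Then $B\phi=v^\star$, so $\phi$ is balancing. The Cauchy–Schwarz inequality gives

$$
\mathcal T\le\Big(\sum_e\omega_e\Big)^{1/2}\Big(\sum_e\omega_e\|u_i-u_j\|^2\Big)^{1/2}\le\sqrt{\operatorname{tr}\mathcal L}\ \|v^\star\|_{\mathcal L^\dagger\otimes I}.
$$

The right side is at most $\sqrt{N\chi}\,\|v^\star\|$, which proves the second bound. If $P_{\tilde H}=\mathcal L$, it equals $\sqrt{\operatorname{tr}P_{\tilde H}}\,\|z^\star\|$.

If instead $P_{\tilde H}=\mathcal L^2$, then $u=z^\star$ and

$$
\mathcal T\le\sum_i\mathcal L_{ii}\|u_i\|\le\sqrt{\operatorname{tr}\mathcal L^2}\,\|u\|=\sqrt{\operatorname{tr}P_{\tilde H}}\,\|z^\star\|.
$$

In both cases, admissibility gives

$$
\rho\operatorname{tr}P_{\tilde H}\le\operatorname{tr}P_D=\mathbf 1^TP_D\mathbf 1=\mathbf 1^TP_A\mathbf 1\le N\lambda_1(P_A).
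$$

Hence $\mathcal T\le\sqrt{N\lambda_1(P_A)/\rho}\,\|z^\star\|\le C_{\rm D}$.

For the third bound, send each $v_i^\star$ to $r$ along a shortest path. Since $\sum_iv_i^\star=0$, the resulting flow satisfies $B\phi=v^\star$. ∎

### B. Proof of Lemma 1

A superscript $+$ denotes iteration $k+1$. The function $J_i^k$ is convex, differentiable, and nondecreasing in its first $m$ arguments. Its gradient at $\tilde y_i^k+\tilde g_i(x_i^+)$ is the maximizer in its definition, which is $y_i^+$.

For $t\in(0,1]$, the vector $\tilde g_i(x_i^++t(x_i-x_i^+))$ is entrywise at most $\tilde g_i(x_i^+)+t(\tilde g_i(x_i)-\tilde g_i(x_i^+))$, with equality in the last $p$ entries. Compare the objective of (8) at $x_i^+$ and at $x_i^++t(x_i-x_i^+)$, divide by $t$, and let $t\downarrow0$. This gives

$$
f_i(x_i^+)+\langle y_i^+,\tilde g_i(x_i^+)\rangle\le f_i(x_i)+\langle y_i^+,\tilde g_i(x_i)\rangle+\alpha\langle x_i^+-x_i^k,x_i-x_i^+\rangle. \tag{20}
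$$

Define $s_i^k$ by $s_{i\ell}^k=d_{i\ell}^ky_{i\ell}^+-\tilde y_{i\ell}^k$. The optimality condition of (9) is

$$
\langle y-y_i^+,\ \tilde g_i(x_i^+)-s_i^k\rangle\le0\qquad\forall y\in\mathcal Y. \tag{21}
$$

Adding (20) and (21) over all agents yields

$$
L(x^+,y)\le f(x)+\sum_i\langle y_i^+,\tilde g_i(x_i)\rangle+\sum_i\langle y-y_i^+,s_i^k\rangle+\alpha\langle x^+-x^k,x-x^+\rangle.
$$

The last term equals the second line of (13). Since $y_i^+\in\mathcal Y$, the first two terms on the right are at most

$$
F(x,\phi)+\sum_i\langle y_i^+,(B\phi)_i\rangle=F(x,\phi)+\sum_c\langle\phi_c,\delta_c^k\rangle.
$$

It remains to split the third term over the channels. Drop the indices $c$ and $k$. By (7), a channel contributes

$$
\sigma_i=2wy_{i\ell}^+-a+\psi\quad\text{to }s_{i\ell},\qquad\sigma_j=2wy_{j\ell}^+-a-\psi\quad\text{to }s_{j\ell}.
$$

By (10), $\sigma_i+\sigma_j=2(a^+-a)$. By the parallelogram identity and (10),

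$$
\langle y_{i\ell}^+,\sigma_i\rangle+\langle y_{j\ell}^+,\sigma_j\rangle
=w\|y_{i\ell}^++y_{j\ell}^+\|^2+w\|\delta\|^2-\langle a,y_{i\ell}^++y_{j\ell}^+\rangle+\langle\psi,\delta\rangle=\pi.
$$

The channel's share of the third term is therefore $2\langle y_\ell,a^+-a\rangle-\pi$, which proves (13). ∎

### C. Proof of Lemma 2

Drop the indices $c$ and $k$, and put $G(\theta)=\epsilon^2\cosh(\|\theta\|/2)$. This function is smooth, and (11) reads

$$
w^2=\|a\|^2/8+G(\theta),\qquad\psi=4\nabla G(\theta)/w.
$$

The radial eigenvalue of $\nabla^2G$ is $G/4$. The other eigenvalues equal $\epsilon^2\sinh(\|\theta\|/2)/(2\|\theta\|)$, which is at most $G/4$. Hence $\nabla^2G\preceq(G/4)I$.

By (9), $\|\delta\|\le2$, so $G(\theta+t\delta)\le\exp(t)G(\theta)$ for $t\in[0,1]$. Since $\int_0^1(1-t)\exp(t)\,dt<\frac34$ and $G(\theta)\le w^2$, Taylor's formula gives

$$
G(\theta+\delta)-G(\theta)\le\langle\nabla G(\theta),\delta\rangle+\tfrac3{16}w^2\|\delta\|^2.
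$$

Using $2w(w^+-w)\le(w^+)^2-w^2$, we obtain

$$
8(w^+-w)\le\frac{\|a^+\|^2-\|a\|^2}{2w}+\langle\psi,\delta\rangle+\tfrac34w\|\delta\|^2.
$$

Subtract this from (12), and use $2\langle a^+-a,a^+\rangle=\|a^+\|^2-\|a\|^2+\|a^+-a\|^2$. The result is (14).

Inequality (15) follows from

$$
\big(2\|a\|+4\epsilon\exp(\|\theta\|/4)\big)^2\le8\|a\|^2+32\epsilon^2\exp(\|\theta\|/2)\le8\|a\|^2+64G(\theta)=64w^2.\qquad∎
$$

### D. Proof of Theorem 2

**Step 1: boundedness.** Apply (17) to $(x^\star,y^\star,\phi)$. Since $L(x^{k+1},y^\star)\ge f^\star=F(x^\star,\phi)$, we have $U^k+\sum_{t<k}\Delta^t\le U^0$.

Next use $2\|y_\ell^\star\|\le1$, half of (15), and (18) with $\epsilon_c/2$ in place of $\epsilon$. These give

$$
U^k\ge\sum_c\Big[4w_c^k+2\epsilon_c-4\|\phi_c\|\ln_+\frac{2\|\phi_c\|}{\epsilon_c}\Big]+\tfrac\alpha2\|x^k-x^\star\|^2.
$$

Therefore

$$
4\sum_cw_c^k+\tfrac\alpha2\|x^k-x^\star\|^2+\sum_{t<k}\Delta^t\le4\Omega.
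$$

By (15), $\|\theta_c^k\|\le4\ln(2\Omega/\epsilon_c)$. Since $\theta_c^k=k(\bar y^k_{i\ell}-\bar y^k_{j\ell})$, part 1 follows.

All iterates are now bounded; for $x^k$ we use the compactness of $X$ when $\alpha=0$. Since $\epsilon_c\le w_c^k\le\Omega$ and $\Delta^k\to0$, the quantities $a_c^{k+1}-a_c^k$, $\delta_c^k$ and $\alpha(x^{k+1}-x^k)$ tend to zero.

**Step 2: cluster points.** Take a subsequence along which $(a^k,\theta^k,x^{k+1})\to(\hat a,\hat\theta,\hat x)$ and every $y_i^{k+1}$ converges. Because $\delta_c^k\to0$ and $\mathcal G$ is connected, the $y_i^{k+1}$ have a common limit $\hat y\in\mathcal Y$.

Let $\hat w$ and $\hat\psi$ be the values of (11) at $(\hat a,\hat\theta)$. By (10), $\hat a_c=2\hat w_c\hat y_\ell$, and hence $s_i^k\to(B\hat\psi)_i$ along the subsequence.

The limit of (20) shows that $\hat x$ minimizes $L(\cdot,\hat y)$ over $X$. The limit of (21) shows that $\hat y$ attains the maximum defining $\nu(\tilde g_i(\hat x_i)-(B\hat\psi)_i)$, for every $i$. Since $\nu$ is subadditive and $\sum_i(B\hat\psi)_i=0$,

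$$
f^\star\le f^\star+\mathrm{Err}(\hat x)\le F(\hat x,\hat\psi)=L(\hat x,\hat y)=\min_XL(\cdot,\hat y)\le f^\star.
$$

Thus $\hat y$ is an optimal multiplier and $\mathrm{Err}(\hat x)=0$. Every cluster point of $x^k$ arises in this way, so $\mathrm{Err}(x^k)\to0$.

**Step 3: convergence.** Now define $U^k$ with the triple $(\hat x,\hat y,\hat\psi)$. By Step 2 and (17), this sequence is nonincreasing.

Regard $w_c$ as a function of $(a,\theta)$. It is the Euclidean norm of $(a/\sqrt8,\sqrt{G(\theta)})$, where $\sqrt G$ is positive and strictly convex. Hence $w_c$ is convex. Equality in its midpoint inequality forces the two values of $\theta$ to agree, and then the two values of $a$. So $w_c$ is strictly convex.

The gradient of $8w_c$ at $(\hat a_c,\hat\theta_c)$ is $(\hat a_c/\hat w_c,\hat\psi_c)=(2\hat y_\ell,\hat\psi_c)$. Each channel term of $U$ therefore has $(\hat a_c,\hat\theta_c)$ as its unique minimizer.

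Along the subsequence, $U^{k+1}$ tends to the sum of these minimum values. By monotonicity, so does the whole sequence. Since $(a^k,\theta^k)$ is bounded, it converges to $(\hat a,\hat\theta)$. Finally, (11) gives $w_c^k\to\hat w_c$, and (10) gives $y_i^k\to\hat y$. ∎

### E. Proof of Theorem 3

Write $P_D=\mathrm{diag}(d_1,\dots,d_N)$ and $\tau=\sum_id_i$. Both problems below have $h_i(x_i)=x_i$. We show that the first has error $\frac12$ up to iteration $\tau/2$, and the second has error at least $\frac14$ up to iteration $N/(6\tau)$. This suffices because $\max\{\tau/2,N/(6\tau)\}\ge\sqrt{N/12}$. The claim about Auto-DUCA follows from (19).

**Heavy weights.** Let $X_i=[-d_i/\tau,d_i/\tau]$ and $f_i(x_i)=-x_i/2$. We may take $x^\star=0$ and $y^\star=\frac12$, so $\mathcal T=0$.

Suppose that $y^t=(t/\tau)\mathbf 1$ and $z^t=0$, as holds for $t=0$. Then $Ay^t=Dy^t$, and agent $i$ minimizes

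$$
-\frac{x_i}2+\frac{(d_it/\tau+x_i)^2}{2d_i}
$$

over $X_i$. If $t+1\le\tau/2$, the unique minimizer is $d_i/\tau$. It follows that $y^{t+1}=((t+1)/\tau)\mathbf 1$ and $z^{t+1}=0$. Thus all primal iterates with $1\le t\le\tau/2$ coincide, and their error is $-\frac12+1=\frac12$.

**Light weights.** Choose an agent $i$ with $d_i\le\tau/N$ and a neighbor $j$. Let $X_i=[0,1]$, $f_i(x_i)=-x_i/2$ and $X_j=[-1,0]$. All other costs are zero, and all other local sets are $\{0\}$. Then $f^\star=-\frac12$, $y^\star=0$ is an optimal multiplier, and $\mathcal T=1$. Moreover, $\mathrm{Err}(x)\ge(1-x_i)/2$.

By (4),

$$
x^t=Dy^t-Ay^{t-1}+\tilde H^{1/2}z^{t-1}, \tag{22}
$$

and $x^t$ minimizes $f+\langle y^t,\cdot\rangle$ over $X$. Comparison with $0\in X$ gives $\langle y^t,x^t\rangle\le\frac12$. The same minimality shows that $x_i^t>0$ implies $y_i^t\le\frac12$.

Put $V^t=\|y^t\|_A^2+\|z^t\|^2/\rho$. From (22) and the $z$-update,

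$$
\langle y^t,x^t\rangle=\tfrac12(V^t-V^{t-1})+\tfrac12\|y^t-y^{t-1}\|_A^2+\rho\|y^t\|^2_{H-\tilde H/2}.
$$

Hence $V^t\le t$. The Cauchy–Schwarz inequality now gives

$$
|(Ay^t)_i|+|(\tilde H^{1/2}z^t)_i|\le\sqrt{(A_{ii}+\rho\tilde H_{ii})V^t}\le\sqrt{d_it}.
$$

Substituting in (22) yields $x_i^t\le d_i/2+\sqrt{d_i(t-1)}$.

For $1\le t\le N/(6\tau)$ we have $d_it\le\frac16$, so $x_i^t\le\frac1{12}+\frac1{\sqrt6}<\frac12$. Every convex combination of these iterates therefore has error at least $\frac14$. ∎

### F. Proof of Theorem 4

**The graph.** Take $2^n$ copies of the cube $\{-1,1\}^n$, and subdivide each cube edge into a path of $q$ links. Join consecutive copies by a path of $k+1$ links. The number of links is

$$
2^n\cdot qn2^{n-1}+(2^n-1)(k+1)\le qn4^n.
$$

Write $(r,u)$ for corner $u$ of copy $r$, and $d_H$ for Hamming distance. The only corners within distance $k$ of $(r,u)$ are the $(r,u')$ with $d_H(u,u')\le n/4$.

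**The problems.** Agents that are not corners have $X_i=\{0\}$ and zero functions. Corner $(r,u)$ has local set $[0,1]$, constraint function $h_{r,u}(x)=\sqrt\beta\,xu$, and a linear cost. We call the corner *cheap* if its cost coefficient is $-n/4$, and *expensive* if it is $n/2$. Setting all corner variables to $\frac12$ gives a Slater point. The family contains one problem for each copy and one for each corner label.

*Problem $P_r$.* The corners of copy $r$ are cheap, and all others are expensive. Let $x^\star$ equal $1$ at the corners of copy $r$ and $0$ elsewhere. This point minimizes $f$ over $X$, and it is feasible because $\sum_uu=0$. Thus $y^\star=0$ is an optimal multiplier.

Along each subdivided edge of copy $r$ in direction $t$, send $\sqrt\beta$ units of resource $t$ from the corner with $u_t=1$ to the corner with $u_t=-1$. This flow is balancing and costs $\sqrt\beta\,qn2^{n-1}=T$. Also,

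$$
\mathrm{Err}(x)\ge f(x)-f^\star\ge\frac n4\sum_u(1-x_{r,u}). \tag{23}
$$

*Problem $Q_u$.* In every copy, the corners $u'$ with $d_H(u,u')\le n/4$ are cheap, and the others are expensive. Let $y^\star=u/(2\sqrt\beta)$, whose blocks have norm at most $\frac12$.

The coefficient of $x_{r,u'}$ in $L(x,y^\star)$ is its cost coefficient plus $n/2-d_H(u,u')$. This is nonnegative at every corner, and equals $n/4$ when $u'=u$. Hence $x^\star=0$ is optimal, $y^\star$ is an optimal multiplier, and $\mathcal T=0$. Moreover,

$$
\mathrm{Err}(x)\ge L(x,y^\star)\ge\frac n4\sum_rx_{r,u}. \tag{24}
$$

**Indistinguishability.** In both $P_r$ and $Q_u$, every corner within distance $k$ of $(r,u)$ is cheap. Agent $(r,u)$ therefore has the same expected output $\xi_{r,u}$ in the two problems.

Add the expectations of (23) over all $r$ and of (24) over all $u$. The expected errors of the $2^{n+1}$ problems sum to at least

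$$
\frac n4\sum_{r,u}\big[(1-\xi_{r,u})+\xi_{r,u}\big]=\frac n4\,4^n.
$$

One of them is therefore at least

$$
\frac{n2^n}8=\frac{n}{16\sqrt\beta}\cdot\frac Tk.\qquad∎
$$
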